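# A Short Proof of the Scoring Guarantee for Supervised Sentiment Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Ke, Kelly, and Xiu (2019), which bounds the error of a sentiment score built by screening words, fitting two topics, and maximizing a penalized likelihood. Because the score lies in a bounded interval, the random curvature of the likelihood can be replaced by its population value at an additive cost no larger than the error being bounded. Localization and word-by-word control of the fitted topics then become unnecessary. What remains is one Chernoff bound and elementary variance calculations. The resulting bound holds in expectation, for every penalty and every length of the new article. We also make explicit three conditions that the original proof uses tacitly, and show that the theorem is false without any one of them.

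**Key words:** Sentiment Analysis, Screening, Topic Modeling, Penalized Likelihood, Finite-Sample Bounds

## 1 Introduction

Much empirical work with text reduces each document to a single number. The SESTM procedure of Ke, Kelly, and Xiu (2019, henceforth KKX) learns such a number from stock returns. Its central guarantee is their Theorem C.4, which bounds the scoring error on a new article after accounting for all three steps of the procedure. That theorem rests on their sure screening result (Theorem C.2) and their topic estimation bound (Theorem C.3).

The original proof is local. It controls the relative error of every fitted word frequency and expands the likelihood near the target. It then applies Bernstein's inequality to the slope and to the curvature, and finally argues that the maximizer lies where the expansion is valid.

In this paper we prove all three theorems from the model assumptions, with one simplification for each step. First, the screening rule compares a ratio with a threshold. Clearing the denominator leaves a sum of independent variables, and one tail bound handles charged and neutral words together. Second, the topic estimator is a fitted straight line, so its $\ell^1$ error follows from a mean and a variance. Third, and most importantly, this $\ell^1$ error is all that scoring requires. A scoring error is at most one, so any shortfall in curvature can be moved to the other side of the first-order inequality. We never have to show that the empirical curvature is positive, or that the fitted topics are close to their targets word by word.

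We obtain the rate of KKX for their estimator, and several of their hypotheses turn out to be unnecessary. Their printed statement does omit three conditions that their proof uses. We state these in Section 3.1, in a form no stronger than the one KKX use, and give a counterexample for each omission.

This paper relates to work on convex estimation. Hjort and Pollard (1993) show how convexity removes the need for a separate consistency proof. Kuchibhotla (2018) and Ostrovskii and Bach (2021) give finite-sample bounds in this spirit, which are applied by first comparing empirical and population Hessians. For topic models, Arora et al. (2016) and Bing et al. (2022) study the unpenalized likelihood estimator of topic weights. The latter paper is closest to ours. It derives a quadratic inequality from the first-order conditions, and shows that estimated topics contribute an additive $\ell^1$ term when their error is small enough. Both features reappear here. Bing et al. treat the harder case of many topics, and reach their fast rate through a preliminary rate followed by Hessian concentration. Our contribution is to bypass both stages for two topics, while tracking the effect of the penalty. The screening calculation uses the standard exponential-moment method (Hoeffding, 1963).

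Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 concludes. The appendix gives the proofs and the counterexamples. Labels of the form C.x and D.x refer to the July 30, 2019 version of KKX.

## 2 Methodology

There are $n\ge2$ training articles and $m$ words. Article $i$ has word counts $d_i=(d_{ij})_{j\le m}$ and return $y_i$. Let $t_i=1$ if $y_i>0$ and $t_i=-1$ otherwise. The model and procedure in this section are those of KKX.

### 2.1 Model Setup

The dictionary splits into charged words $S$ and neutral words $N$. Two topics $O_\pm=F\pm T$ are probability vectors on $S$, so $|T_j|\le F_j$. Article $i$ has a fixed sentiment $p_i\in[0,1]$ and contains $s_i\ge1$ charged words. With $\eta_i=2p_i-1$,

$$
d_{i,[S]}\sim\text{Multinomial}(s_i,\,F+\eta_iT),\qquad \mathbb P(t_i=1)=g(p_i),
$$

where $g$ is increasing. The neutral counts are multinomial with means $\Omega_{ij}$. The variables $d_1,\dots,d_n,y_1,\dots,y_n$ are independent.

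Let $\bar s$ and $\tilde s$ be the arithmetic and harmonic means of the $s_i$. Define

$$
\mu_j=2\bar sF_j\ \ (j\in S),\qquad \mu_j=\frac1n\sum_i\Omega_{ij}\ \ (j\in N),\qquad \mu=\min\{1,\mu_1,\dots,\mu_m\},
$$

and assume $\mu>0$.

### 2.2 Screening the Dictionary

Let $f_j$ be the fraction of the occurrences of word $j$ that fall in articles with $t_i=1$. The rule analyzed by KKX, with the threshold of their Theorem C.2, is

$$
\widehat S=\{j:|f_j-\tfrac12|\ge\alpha\},\qquad \alpha=\sqrt{\frac{\log m\,\log\log m}{n\mu}}.
$$

A word that never occurs is not selected.

### 2.3 Fitting the Topics

Let $r_i$ be the rank of $y_i$ divided by $n$, with ties broken by index. Let $x_i$ be the vector of relative frequencies of the selected words in article $i$. Fit

$$
x_i\approx r_i\widetilde O_++(1-r_i)\widetilde O_-
$$

by least squares. To obtain $\widehat O_\pm$, replace the negative entries of $\widetilde O_\pm$ by zero and rescale each vector to sum to one. Write $\widehat O_\pm=\widehat F\pm\widehat T$.

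Since ranks stand in for sentiments, the regression targets

$$
O^{(\rho)}_\pm=F\pm\rho T,\qquad\text{where}\quad \rho=\frac{12}{n}\sum_i\Big(p_i-\frac12\Big)\Big(r_i-\frac12\Big).
$$

### 2.4 Scoring an Article

A new article, independent of the training sample, has sentiment $p$ and charged counts $d\sim\text{Multinomial}(s,\,pO_++(1-p)O_-)$. Let $w$ be its vector of relative frequencies of the selected words. For $\lambda>0$, its score $\widehat p$ maximizes

$$
L(x)=\sum_j w_j\log\big(x\widehat O_{+,j}+(1-x)\widehat O_{-,j}\big)+\lambda\log\big(x(1-x)\big),\qquad 0<x<1. \tag{1}
$$

The target is $p^*=\frac12+\rho^{-1}(p-\frac12)$, which satisfies

$$
pO_++(1-p)O_-=p^*O_+^{(\rho)}+(1-p^*)O_-^{(\rho)}. \tag{2}
$$

## 3 Statistical Theory

### 3.1 Regularity Conditions

Let $K\ge1$ be a constant and let $\theta=(4n\bar s)^{-1}\sum_is_i\eta_i\mathbb Et_i$. We assume

$$
s_i\le K\bar s,\qquad \Omega_{ij}\le K\mu_j\quad(j\in N), \tag{3}
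$$

$$
\sum_i\eta_i=0,\qquad \sum_is_i\mathbb Et_i=0,\qquad\sum_i\Omega_{ij}\mathbb Et_i=0\quad(j\in N), \tag{4}
$$

$$
|\theta T_j|\ge2\alpha F_j\quad(j\in S). \tag{5}
$$

These follow from the hypotheses of KKX. Condition (3) is part of (C.6), and (4) is (C.8)–(C.9). Their condition (C.11), applied to $O^{(\rho)}$, reads

$$
|\rho\,\theta T_j|\ge \alpha F_j\sqrt{\log m/\log\log m}.
$$

Since $|\rho|\le3$, it implies (5) for large $m$, as does (C.11) itself. We do not need (C.7), the condition that the new article be long, or a separate lower bound on its word probabilities.

The three tacit conditions are

$$
\rho>0\ \text{ and }\ O_\pm^{(\rho)}\ge0\ \text{ entrywise}, \tag{6}
$$

$$
\tilde s\ge\bar s/K, \tag{7}
$$

$$
\bar s\le Kn|S|\log m. \tag{8}
$$

KKX take $0<\rho\le1$, which implies (6), and they use nonnegativity before (D.28). They use $\min_is_i\ge\bar s/C$, which implies (7), before (D.30). They use (8) when they absorb the $O(n^{-1})$ term of (D.21) into (D.22). Appendix B shows that none of the three can be dropped. We need (7) and (8) only to put our bounds in their form.

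The number $\rho$ depends on the training returns. Like KKX, we condition on the returns when it appears, and we write $\mathbb P_y$ and $\mathbb E_y$ for conditional probability and expectation. Set

$$
\pi(y)=\mathbb P_y(\widehat S\ne S),\qquad \Theta=\sum_{j\in S}\frac{(O_{+,j}-O_{-,j})^2}{O_{+,j}+O_{-,j}},\qquad \kappa_n=\sqrt{\frac{|S|\log m}{n\bar s}}.
$$

### 3.2 Accuracy of Screening and Topic Estimation

**Theorem 1** (Exact Screening). *Under (3)–(5),*

$$
\mathbb E\,\pi(y)=\mathbb P(\widehat S\ne S)\le4m^{1-(\log\log m)/(5K^2)},
$$

*which tends to zero as $m\to\infty$.*

**Theorem 2** (Error of the Fitted Topics). *Assume (3)–(6). On the event $\widehat S=S$, let $\delta=\|\widehat O_+-O_+^{(\rho)}\|_1+\|\widehat O_--O_-^{(\rho)}\|_1$. Then*

$$
\mathbb E_y\big[\delta\,1\{\widehat S=S\}\big]\le8\sqrt{\frac{|S|}{n\tilde s}}+\frac{4\rho\sqrt\Theta}{n}. \tag{9}
$$

*If (7)–(8) also hold, then with conditional probability at least $1-(\log m)^{-1/2}-\pi(y)$,*

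$$
\|\widehat F-F\|_1+\|\widehat T-\rho T\|_1\le\delta\le C\kappa_n,
$$

*where $C$ depends only on $K$.*

These two results give Theorems C.2 and C.3.

### 3.3 Accuracy of the Score

**Theorem 3** (Error of the Score). *Assume (3)–(6), and let $c_1\le p^*\le1-c_1$ for a constant $c_1\in(0,\frac12)$. For every $\lambda>0$ and $s\ge1$,*

$$
\mathbb E_y\big[|\widehat p-p^*|\,1\{\widehat S=S\}\big]\le\frac{32}{c_1^3}\cdot\frac{\sqrt{|S|/(n\tilde s)}+\rho\sqrt\Theta\,(s^{-1/2}+n^{-1})+\lambda|p^*-\frac12|}{\rho^2\Theta+\lambda}. \tag{10}
$$

*Suppose that (7)–(8) also hold, and put*

$$
err_n=\frac{\kappa_n}{\rho^2\Theta}+\frac1{\rho\sqrt{\Theta s}}.
$$

*For every $\epsilon>0$ there is a constant $C=C(K,c_1,\epsilon)$ such that, with conditional probability at least $1-\epsilon/2-\pi(y)$,*

$$
|\widehat p-p^*|\le C\min\Big\{1,\frac{\rho^2\Theta}{\lambda}\Big\}err_n+C\min\Big\{1,\frac{\lambda}{\rho^2\Theta}\Big\}\Big|p^*-\frac12\Big|. \tag{11}
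$$

*For $\lambda=\rho^2\Theta\,err_n/|p^*-\frac12|$, the right side equals $2C\min\{err_n,|p^*-\frac12|\}$.*

Inequality (11) is Theorem C.4. Indeed, by Theorem 1, $\pi(y)\le\epsilon/2$ outside a set of returns of vanishing probability. Averaging over returns, the probability that the hypotheses hold and (11) fails is also at most $\epsilon$ for large $m$.

A bound in expectation also suffices for ranking articles. The following is a version of Theorem C.5, with no restriction on the number of articles.

**Corollary 4** (Rank Consistency). *Assume (3)–(8). Given $y$, suppose that $M\ge2$ new articles have lengths at least $s$, and that their targets $p_i^*$ are drawn independently from a density on $[c_1,1-c_1]$ bounded by a constant $B$. If $err_n$, $\lambda/(\rho^2\Theta)$ and $\pi(y)$ tend to zero, then the Spearman correlation $SR$ between scores and sentiments satisfies $\mathbb E_y[SR]\to1$.*

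## 4 Conclusion

The scoring guarantee for SESTM needs an exponential inequality only for screening, where $m$ words must be classified at once. The other two steps follow from second moments. Moreover, scoring depends on training only through the $\ell^1$ error of the fitted topics. Lemma 1 below therefore applies unchanged to any other method of estimating them.

# Appendix

## A Mathematical Proofs

### A.1 Proof of Theorem 1

*Proof.* For a word $j$ and a sign $\sigma$, let

$$
Z_{j\sigma}=\sum_i(\sigma t_i-2\alpha)d_{ij}=2\big(\sigma(f_j-\tfrac12)-\alpha\big)\sum_id_{ij}.
$$

The word is selected if some $Z_{j\sigma}$ is positive, and rejected if both are negative. For $j\in N$, (4) gives $\mathbb EZ_{j\sigma}=-2\alpha n\mu_j$ for both signs. For $j\in S$ and $\sigma$ the sign of $\theta T_j$, (4) and (5) give

$$
\mathbb EZ_{j\sigma}\ge4n\bar s|\theta T_j|-2\alpha n\mu_j\ge2\alpha n\mu_j.
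$$

Thus $\widehat S=S$ whenever every $Z_{j\sigma}$ differs from its mean by less than $2\alpha n\mu_j$.

Fix $i,j,\sigma$, and write $\xi=\sigma t_i-2\alpha$ and $\nu=\mathbb Ed_{ij}\le K\mu_j$. Since $|\theta|\le1/4$, (5) forces $\alpha\le1/8$, so $|\xi|\le2$. The count $d_{ij}$ is binomial and independent of $\xi$. For $|u|\le1/2$,

$$
\mathbb Ee^{u\xi d_{ij}}\le\mathbb E\exp\{\nu(e^{u\xi}-1)\}\le e^{4u^2\nu}\,\mathbb Ee^{u\nu\xi}\le\exp\{u\nu\mathbb E\xi+u^2(4\nu+\nu^2/2)\}.
$$

The second step uses $e^x-1\le x+x^2$ for $|x|\le1$. The third is Hoeffding's lemma: the second derivative of $x\mapsto\log\mathbb Ee^{x\xi}$ is the variance of a random sign, so it is at most one.

Because $\mu\le\min\{1,\mu_j\}$, we have $4\nu+\nu^2/2\le5K^2\mu_j^2/\mu$. Multiplying over $i$ and applying Markov's inequality with $u=\pm\alpha\mu/(5K^2\mu_j)$ gives

$$
\mathbb P\big(|Z_{j\sigma}-\mathbb EZ_{j\sigma}|\ge2\alpha n\mu_j\big)\le2e^{-n\mu\alpha^2/(5K^2)}.
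$$

Sum over the $2m$ pairs $(j,\sigma)$. ∎

In the remaining proofs we condition on $y$ and analyze the estimators computed with $S$ in place of $\widehat S$. They agree with the actual estimators on $\{\widehat S=S\}$. We do not condition on that event, so the counts keep their multinomial laws.

### A.2 Proof of Theorem 2

*Proof.* The vectors $\widetilde O_+$ and $\widetilde O_-$ are the values at $1$ and $0$ of the least squares line of $x_i$ on $r_i$. The $r_i$ have mean $\bar r=(n+1)/(2n)$ and variance $(n^2-1)/(12n^2)$, so

$$
\widetilde O_\pm=\frac1n\sum_i\Big(1\pm\frac{6n}{n\pm1}(r_i-\bar r)\Big)x_i,\qquad \mathbb E_y\widetilde O_\pm=F\pm\frac{n}{n\pm1}\,\rho T. \tag{A.1}
$$

The second formula uses $\mathbb E_yx_i=F+\eta_iT$ and $\sum_i\eta_i=0$.

By Cauchy–Schwarz, $\|T\|_1^2\le\sum_jT_j^2/F_j\le\Theta$. The $\ell^1$ bias of $\widetilde O_\pm$ is therefore at most $2\rho\sqrt\Theta/n$. The weights in (A.1) are at most $4/n$ in absolute value, and the coordinate variances of $x_i$ sum to at most $1/s_i$. Cauchy–Schwarz again gives

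$$
\mathbb E_y\|\widetilde O_\pm-\mathbb E_y\widetilde O_\pm\|_1\le\Big(|S|\cdot\frac{16}{n^2}\sum_i\frac1{s_i}\Big)^{1/2}=4\sqrt{\frac{|S|}{n\tilde s}}. \tag{A.2}
$$

Passing from $\widetilde O_\pm$ to $\widehat O_\pm$ cannot increase the error. The entries of $\widetilde O_\pm$ sum to one; let its negative entries sum to $-z$. Removing them reduces the $\ell^1$ distance to the nonnegative vector $O_\pm^{(\rho)}$ by exactly $z$, and rescaling then moves the vector by exactly $z$. Hence

$$
\delta\le\sum_\pm\|\widetilde O_\pm-\mathbb E_y\widetilde O_\pm\|_1+\frac{4\rho\sqrt\Theta}{n},
$$

and (A.2) proves (9).

By Markov's inequality and (7), the sum is at most $8\sqrt K\kappa_n$ with probability at least $1-(\log m)^{-1/2}$. The last term is $O(\kappa_n)$, since $\rho\sqrt\Theta$ is bounded and (8) gives $n^{-1}\le\sqrt K\kappa_n$. Finally, $\|\widehat F-F\|_1$ and $\|\widehat T-\rho T\|_1$ are each at most $\delta/2$. ∎

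### A.3 Proof of Theorem 3

We first treat arbitrary fixed topics. A word to which both fitted topics give zero weight is omitted from (1). This never affects a selected word, because $\bar r\widetilde O_++(1-\bar r)\widetilde O_-$ is the average of the $x_i$.

**Lemma 1** (Stability of the Score). *Let $a,b,\widehat a,\widehat b$ be probability vectors with $a_j+b_j>0$ for all $j$, and put*

$$
H=\sum_j\frac{(a_j-b_j)^2}{a_j+b_j},\qquad\delta=\|\widehat a-a\|_1+\|\widehat b-b\|_1.
$$

*Let $0<c\le p^*\le1-c$, let $q=p^*a+(1-p^*)b$, and let $sw\sim\mathrm{Multinomial}(s,q)$. The maximizer $\widehat p$ of (1), with $\widehat a,\widehat b$ as the fitted topics, satisfies*

$$
\mathbb E|\widehat p-p^*|\le\frac4{c^3}\cdot\frac{\sqrt{H/s}+\delta+\lambda|p^*-\frac12|}{H+\lambda}.
$$

*Proof.* Operations on vectors are entrywise, with $0/0=0$. Define

$$
\widehat q=p^*\widehat a+(1-p^*)\widehat b,\qquad v=\frac{c(a-b)}{q},\qquad\widehat v=\frac{c(\widehat a-\widehat b)}{\widehat q},\qquad J=\langle q,v^2\rangle.
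$$

We have $c(a+b)\le q\le a+b$, and likewise with hats. Therefore

$$
|v|\le1,\qquad|\widehat v|\le1,\qquad c^2H\le J\le H.
$$

Also $\langle q,v\rangle=0$, since $a$ and $b$ both sum to one.

Differentiate (1). Since $x\widehat a+(1-x)\widehat b\le\widehat q/c$ and $p^*(1-p^*)\ge c/2$,

$$
-L''(x)\ge\langle w,\widehat v^2\rangle+\lambda\quad(0<x<1),\qquad c|L'(p^*)|\le|\langle w,\widehat v\rangle|+4\lambda|p^*-\tfrac12|.
$$

The penalty forces an interior maximum, so $L'(\widehat p)=0$. The mean value theorem gives

$$
c\big(\langle w,\widehat v^2\rangle+\lambda\big)|\widehat p-p^*|\le|\langle w,\widehat v\rangle|+4\lambda|p^*-\tfrac12|.
$$

We now replace the random curvature by $J$. Let

$$
A_1=|\langle w-q,v\rangle|,\qquad A_2=|\langle w-q,v^2\rangle|,\qquad A_3=\langle w,|\widehat v-v|\rangle.
$$

Then $|\langle w,\widehat v\rangle|\le A_1+A_3$ and $J\le\langle w,\widehat v^2\rangle+A_2+2A_3$. Because $|\widehat p-p^*|\le1$ and $c\le1/2$, it follows that

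$$
c(J+\lambda)|\widehat p-p^*|\le A_1+A_2+2A_3+4\lambda|p^*-\tfrac12|. \tag{A.3}
$$

This holds for every outcome, so it remains to take expectations. Each of $A_1,A_2$ is the absolute deviation from its mean of an average of $s$ independent variables with second moment at most $J$. Hence $\mathbb EA_1$ and $\mathbb EA_2$ are at most $\sqrt{H/s}$. For $A_3$, the identity

$$
q(\widehat v-v)=(q-\widehat q)\,\widehat v+c(\widehat a-a)-c(\widehat b-b)
$$

gives $\mathbb EA_3=\|q(\widehat v-v)\|_1\le(1-c)\delta+c\delta=\delta$. Since $J+\lambda\ge c^2(H+\lambda)$, the lemma follows. ∎

*Proof of Theorem 3.* Condition on the training sample. By (2) and (6), Lemma 1 applies with

$$
(a,b)=(O_+^{(\rho)},O_-^{(\rho)}),\qquad(\widehat a,\widehat b)=(\widehat O_+,\widehat O_-),\qquad c=c_1,\qquad H=\rho^2\Theta.
$$

Averaging over the training counts, with the bound on $\mathbb E_y\delta$ from Section A.2, gives (10).

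Under (7)–(8), the numerator in (10) is at most $C\rho^2\Theta\,err_n+\lambda|p^*-\frac12|$. Markov's inequality now gives (11), since $x/(x+z)\le\min\{1,x/z\}$ for $x,z>0$. The last claim follows by substituting the stated value of $\lambda$. ∎

*Remark (dependence on $\epsilon$).* Theorem C.4 does not specify how $C$ depends on $\epsilon$, and Markov's inequality gives order $1/\epsilon$. In the proof of KKX, where $n,m,s\Theta\to\infty$, a fixed $\epsilon$ enters only through a factor of order $\sqrt{\log(1/\epsilon)}$ on the $s^{-1/2}$ term. This refinement also follows from (A.3).

Put $\ell=\log(8/\epsilon)$. By Bernstein's inequality, an average of $s$ i.i.d. variables, with variance at most $V$ and within $U$ of their mean, deviates by more than $\sqrt{2V\ell/s}+2U\ell/(3s)$ with probability at most $2e^{-\ell}$. Here $|v|\le\min\{1,\rho\}$. So once $s\Theta\ge\ell$, both $A_1$ and $A_2$ are at most $3\rho\sqrt{\Theta\ell/s}$ with probability at least $1-\epsilon/2$.

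Moreover, $A_3\le C\rho^2\Theta\,err_n$ with probability $1-o(1)$, where $C$ depends only on $K$. If $s\le n^2/\log m$, this is Markov's inequality at level $\sqrt{\log m}\,\mathbb E_yA_3$. Otherwise $s\kappa_n\ge n/(\sqrt K\log m)$, which diverges because $\alpha\le1/8$. Then, for a training sample with $\delta\le C\kappa_n$, Chebyshev's inequality bounds the probability that $A_3>\delta+\kappa_n$ by $2\delta/(s\kappa_n^2)=o(1)$.

### A.4 Proof of Corollary 4

*Proof.* Let $R_i$ and $\widehat R_i$ be the ranks of $p_i^*$ and $\widehat p_i$, with ties broken by index. Then

$$
1-SR=\frac{6\sum_i(\widehat R_i-R_i)^2}{M(M^2-1)}.
$$

The difference $|\widehat R_i-R_i|$ is at most $M-1$, and at most the number of wrongly ordered pairs containing $i$. So $\mathbb E_y[1-SR]$ is at most six times the largest probability that a given pair is wrongly ordered.

A wrongly ordered pair satisfies $|p_i^*-p_k^*|\le|\widehat p_i-p_i^*|+|\widehat p_k-p_k^*|$. By Section A.3, each expected scoring error is at most some $e_n\to0$. For any $u>0$, the pair is therefore wrongly ordered with probability at most $2Bu+2e_n/u$. Take $u=\sqrt{e_n}$. Restoring $\widehat S$ changes $\mathbb E_y[SR]$ by at most $2\pi(y)$. ∎

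## B Necessity of the Tacit Conditions

Each example below satisfies the printed hypotheses of Theorem C.4 for large $n$, violates exactly one of (6)–(8), and contradicts (11).

Let $m=n$ be a multiple of four, and take

$$
S=\{1,2\},\qquad F=(\tfrac12,\tfrac12),\qquad T=(\tau,-\tau),\qquad\Omega_{ij}=1,\qquad g(p)=p.
$$

Half of the training articles have $p_i=0$ and half have $p_i=1$, with the same list of lengths in each half. Then $\rho=3/2$, $\theta=1/4$ and $\mu=1$. For the new article, take $s=n^4$, $\lambda=n^{-2}$ and $c_1=1/4$. The right side of (11) is then $O(\kappa_n+n^{-2})$.

With two words, the word distribution $q$ of the new article is exactly the mixture of the fitted topics with weight

$$
p^\circ=\frac{q_1-\widehat O_{-,1}}{\widehat O_{+,1}-\widehat O_{-,1}}.
$$

In each example, (A.1)–(A.2) show that, with probability tending to one, the denominator exceeds $1/2$ and $p^\circ\in[\frac14,\frac34]$. Lemma 1, with the fitted topics in both roles, then gives $\widehat p=p^\circ+O_P(n^{-2})$.

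**Without (6).** Take $\tau=1/2$, all $s_i=1$, and $p=3/4$, so that $p^*=2/3$. The charged training counts are deterministic, and clipping gives $\widehat O_+=(1,0)$ and $\widehat O_-=(0,1)$. Thus $p^\circ=3/4$. The error tends to $1/12$, while the bound tends to zero.

**Without (7).** Take $\tau=1/4$ and $p=1/2$. In each half of the sample, let half of the lengths equal $1$ and the rest equal $n$. The bound is $O(\sqrt{\log n}/n)$. With probability tending to one there is no clipping, and (A.1) gives $\widehat F_1=n^{-1}\sum_ix_{i1}+O(n^{-1})$. By the central limit theorem, $\sqrt n(\widehat F_1-\frac12)$ converges in law to $N(0,3/32)$. Since $p^\circ-\frac12=(\frac12-\widehat F_1)/(\frac34+o_P(1))$, the error has order $n^{-1/2}$.

**Without (8).** Take $\tau=1/4$, $p=1/2$, and all $s_i=n^3$. The bound is $O(\sqrt{\log n}/n^2)$. By (A.1)–(A.2),

$$
\widehat O_{\pm,1}=\frac12\pm\frac{3n}{8(n\pm1)}+O_P(n^{-2}).
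$$

Hence $p^\circ=\frac12+\frac1{2n}+O_P(n^{-2})$, and the error has order $n^{-1}$.
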